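# Parallel Outcomes without Latent Ignorability

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that use several outcomes to remove unmeasured confounding typically assume that the confounder shared by the outcomes is the only one. We show that causal effects can be identified when each outcome also has its own confounders, and even when subjects select into exposure on their potential outcomes. Suppose that the exposure is binary, that the unexposed potential outcomes are independent given a latent variable with at most $k$ levels, and that exposure leaves the copula of the outcomes unchanged among the exposed. Under a tail condition, all effects on the exposed are nonparametrically identifiable if $2k+1$ outcomes satisfy a rank condition on the observed distribution. No instrument, negative control or assignment model is used. For every $k$, $2k$ such outcomes are not enough. We remove the tail condition in two settings, under different relevance conditions. We also show that sparse effects in linear factor models are generically identifiable when the exposure is correlated with every outcome error.

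*Keywords:* Collider bias; Latent class model; Multivariate outcome; Outcome-specific confounding; Rank similarity.

## 1 Introduction

Observational studies rarely record every common cause of exposure and outcome. The usual remedies need a variable with a known special role, such as an instrument (Chernozhukov and Hansen, 2005) or a negative control (Miao et al., 2018). Zhou et al. (2024) showed that several outcomes with symmetric roles can take its place. Their outcomes are independent given the exposure and a shared latent variable, and the exposure is ignorable given that variable.

Together with their rank conditions, these assumptions leave no room for a confounder of just one outcome. The restriction is the counterpart of the absence of single-cause confounders in Wang and Blei (2019), and it matters. In a simulation in the supplement of Zhou et al. (2024), one such confounder raises the bias for the affected outcome from 0.036 to 0.465. The restriction also fails under ordinary confounding by indication, when a physician prescribes a drug after weighing several unrecorded symptoms, each the precursor of a different outcome.

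In this paper, we keep the parallel structure of the potential outcomes and drop latent ignorability. The exposure is then a collider, so outcome-specific confounders make the outcomes dependent within exposure groups (Berkson, 1946). We show that this dependence can determine the confounding bias exactly.

Our main result concerns a binary exposure that preserves the copula of the outcomes among the exposed, and a shared latent variable with $k$ levels. Under a tail condition, $2k+1$ outcomes that satisfy a relevance condition identify the effects on the exposed for all outcomes (Theorem 1). The number $2k+1$ is sharp for every $k$ (Theorem 2). The tail condition can be removed for bounded outcomes under smoothness and a stronger relevance condition (Theorem 3), and for $k=1$ under monotone selection (Theorem 4). In linear models, the number of outcomes and the sparsity level required by Zhou et al. (2024) remain generically sufficient when the exposure is correlated with all the errors (Theorem 5).

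Most work on multiple outcomes or proxies assumes ignorability given the shared latent variable (Wang et al., 2017; Deaner, 2022; Saha et al., 2026). Zheng et al. (2022) and Kang et al. (2023) derive bounds under factor confounding, and the former note that a confounder of fewer than three outcomes violates it.

The closest idea to ours comes from granular instruments (Gabaix and Koijen, 2024), where the exposure is a weighted average of the outcomes and idiosyncratic shocks serve as instruments. In that linear setting, Qian (2023) identifies heterogeneous coefficients from three uncorrelated shocks and a sign restriction. He also shows that identification fails when the shocks share an unknown factor. Dai et al. (2025) use rank constraints to learn linear latent structure under selection. Our main results are nonparametric, allow a shared latent variable, and specify no equation for the exposure.

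## 2 A framework for parallel potential outcomes

Let $X\in\{0,1\}$ be the exposure, with $0<\mathrm{pr}(X=1)<1$. Let $Y(x)=(Y^{(1)}(x),\ldots,Y^{(p)}(x))^{\mathrm T}\in\mathbb R^p$ be the potential outcomes. We observe $X$ and $Y=Y(X)$. Everything below may be read conditionally on baseline covariates.

*Assumption 1 (Parallel potential outcomes).* For a known $k$, there is a latent variable $U$ with at most $k$ levels such that $Y^{(1)}(0),\ldots,Y^{(p)}(0)$ are mutually independent given $U$.

*Assumption 2 (Common copula).* There are increasing bijections $\gamma_1,\ldots,\gamma_p$ of $\mathbb R$ such that $\gamma\{Y(1)\}$ and $Y(0)$ have the same distribution given $X=1$. Here $\gamma(y)=(\gamma_1(y_1),\ldots,\gamma_p(y_p))$.

Assumption 1 does not involve $X$. For categorical $U$, it follows from the ignorability, positivity and parallel-outcome assumptions of Zhou et al. (2024).

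Assumption 2 does not follow from theirs, and is the price of dropping ignorability. When the marginal distribution functions are continuous and strictly increasing, it says that $Y(0)$ and $Y(1)$ have the same copula among the exposed. It is a multivariate form of rank similarity (Chernozhukov and Hansen, 2005). Both assumptions hold, for example, if

$$Y^{(j)}(x)=g_{j,x}\{h_j(U,W_j)\},\qquad X=h_X(U,W_1,\ldots,W_p,\epsilon_X), \tag{1}$$

where the outcome-specific confounders $W_j$ are independent given $U$, the $g_{j,x}$ are increasing bijections of $\mathbb R$, and $h_j$ and $h_X$ are arbitrary.

Our target is $\gamma$. It determines the distribution of $(X,Y(0))$, and hence all average and quantile effects on the exposed. If the relation in Assumption 2 also holds given $X=0$, as it does in (1), then $\gamma$ determines the population effects too.

## 3 Nonparametric identification

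Consider two models that satisfy Assumptions 1 and 2 and give the same observed distribution. Mark the second with a tilde. Let $\lambda$ be the distribution of $Y(0)$, and put

$$\mu=\mathrm{pr}\{Y(0)\in\cdot\,,X=1\},\qquad H=\tilde\gamma\circ\gamma^{-1}.$$

Write $H\mu$ for the image of $\mu$ under $H$. The two models agree on the unexposed, and $\tilde\mu=H\mu$. Therefore

$$H\mu-\mu=\tilde\lambda-\lambda. \tag{2}$$

The right-hand side is a linear combination of at most $2k$ product measures. We must show that $H$ is the identity.

The idea is easiest to see when $k=1$, $p=3$, the effects are constant, and the outcomes have moment generating functions. Suppose that the models disagree on all three effects. After rescaling the outcomes, $H$ is the shift $T:z\mapsto z+\mathbf 1$, where $\mathbf 1=(1,\ldots,1)^{\mathrm T}$. With $Z=Y(0)$, both $Z$ and $Z+X\mathbf 1$ then have independent components. Since $X$ is an integer,

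$$E\,e^{it^{\mathrm T}(Z+X\mathbf 1)}=E\,e^{it^{\mathrm T}Z}\qquad\text{whenever } t_1+t_2+t_3\in2\pi\mathbb Z, \tag{3}$$

however $X$ depends on $Z$. On the plane $\sum t_j=0$, the argument of Kotlarski (1967) shows that $Z+X\mathbf 1$ is distributed as $Z+c\mathbf 1$ for a constant $c$. Taking means gives $c=\mathrm{pr}(X=1)$. On the plane $\sum t_j=2\pi$, equation (3) forces $c$ to be an integer, which is a contradiction.

The following lemma extends this argument to mixtures. It needs no linear independence or separation of the components.

**Lemma 1.** *Let $\pi_u=\pi_{u1}\otimes\cdots\otimes\pi_{up}$, $u=1,\ldots,N$, be product probability measures on $\mathbb R^p$, where $p\ge N+1$. Suppose that for each $j$ there is $\theta_j\ne0$ such that $\int e^{\theta_jz}\,d\pi_{uj}(z)<\infty$ for all $u$. If a finite signed measure $m$ satisfies $Tm-m=\sum_uw_u\pi_u$, then $m$ is a finite linear combination of the product measures $T^n\pi_u$, $n\in\mathbb Z$.*

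So if two models disagree on many outcomes, the dependence among the exposed must be very simple. To state this precisely, fix a box $B$, meaning a product of nonempty open intervals. Consider the two-way probability tables that classify exposed subjects with $Y\in B$ by $Y^{(j)}$ and by the remaining outcomes. The *rank of outcome $j$ on $B$* is the supremum of the ranks of these tables over all finite measurable partitions. We define the rank for any finite measure in the same way.

*Condition 1 (Relevance).* On every box, at least $2k+1$ outcomes have infinite rank.

*Condition 2 (Tails).* For each $j$, the map $\gamma_j$ agrees with a polynomial on some half-line $(a_j,\infty)$, and $E\exp\{\theta Y^{(j)}(0)\}<\infty$ for some $\theta>0$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and Conditions 1 and 2 hold. Then $\gamma$, and hence the distribution of $(X,Y(0))$, is identifiable.*

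The conclusion covers all $p$ outcomes, including any that have no confounder of their own. All the effects may be nonzero. The latent classes need not be identifiable, and they need not be matched across exposure levels.

In Condition 2, the half-line, the polynomial and its degree are unknown. Below $a_j$ the map $\gamma_j$ is unrestricted, and no densities are assumed.

Condition 1 involves only the observed distribution. It says that the dependence among the exposed is too rich to be explained by a categorical variable. It holds under standard selection models.

**Proposition 1.** *Under Assumptions 1 and 2, let each $Y^{(j)}(0)$ be nondegenerate normal given $U$. Let $\mathrm{pr}\{X=1\mid U=u,Y(0)=y\}=\mathrm{expit}(b_u+a^{\mathrm T}y)$, where the $b_u$ are distinct and $a$ has at least $2k+1$ nonzero entries. Then Condition 1 holds.*

*Remark 1.* Some relevance condition is unavoidable. Suppose that $X$ is independent of $Y(0)$ given $U$. Then $\gamma_1$ can be replaced by any increasing bijection without violating Assumption 1, because this changes only the first factor of each latent class. Data of this kind cannot rule out a confounder of a single outcome. Theorem 1 therefore complements the theorem of Zhou et al. (2024): it applies to distributions that their categorical model cannot produce.

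The next result shows that the number $2k+1$ is exact, and that Condition 2 cannot simply be deleted.

**Theorem 2.** *In each case below, there are two models that satisfy Assumptions 1 and 2 and give the same observed distribution, with $Y(1)=Y(0)$ in one and $Y(1)=Y(0)-\mathbf 1$ in the other.*

*(i) For any $k\ge1$ and $p\ge2k$, both models satisfy Condition 2, and $2k$ outcomes have infinite rank on every box.*

*(ii) For $k=1$ and any $p\ge3$, Condition 1 holds.*

The models in (ii) have heavy tails. Applying $\sinh^{-1}$ to the outcomes restores the exponential moments, so neither half of Condition 2 can be deleted on its own.

The next two theorems replace Condition 2 altogether. For the first, let the outcomes take values in $[0,1]$, and read Assumption 2 and Condition 1 with $[0,1]$ in place of $\mathbb R$. Let $f_A$ be the density among the exposed of the outcomes indexed by $A$. Put $s=\lceil\log_2(2k+1)\rceil$.

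*Condition 3 (Relevance for bounded outcomes).* (i) Condition 1 holds for the marginal distribution of every set of $2k+1$ outcomes. (ii) For every set $S$ of $s$ outcomes and every $l\notin S$, the $2^s$ functions $y_l\mapsto f_{A\cup\{l\}}(0_A,y_l)$, $A\subseteq S$, span a space of dimension greater than $2k$ on every open subinterval of $[0,1]$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that each $\gamma_j$ is a $C^1$ diffeomorphism of $[0,1]$, and that $Y$ has a continuous density on $[0,1]^p$ in each exposure group. If $p\ge2k+s$ and Condition 3 holds, then $\gamma$ is identifiable.*

*Moreover, fix such a $\gamma$ and a positive continuous density for $Y(0)$. Then Condition 3 holds for all continuous propensity scores $e:[0,1]^p\to(0,1)$ outside a meagre set in the uniform topology, where $e(y)=\mathrm{pr}\{X=1\mid Y(0)=y\}$.*

When all confounding is outcome-specific, monotone selection removes the need for smoothness, moments and rank conditions.

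**Theorem 4.** *Suppose that Assumptions 1 and 2 hold with $k=1$, and that each $Y^{(j)}(0)$ has a continuous, strictly increasing distribution function. Suppose that $e(y)$ is strictly monotone in each of three of its arguments, in directions that do not depend on the other arguments. Then every model that satisfies Assumptions 1 and 2 with $k=1$ and gives the same observed distribution has the same $\gamma$. The conclusion can fail if three is replaced by two.*

The three outcomes and the directions of selection need not be known, and the competing model may have any assignment mechanism. In particular, the data determine the sign of the confounding bias. Second moments leave a mirror-image solution, which Qian (2023) excludes by assumption. Here it is excluded because $X$ is binary.

*Remark 2.* The proofs turn $H$ into a shift by solving Abel's functional equation (Kuczma, 1968). Iterates of monotone maps were used for identification with instruments by Torgovitsky (2015) and D'Haultfœuille and Février (2015). The dimension count in Lemma 1 is modelled on arguments for the linear independence of product tensors (Sidiropoulos and Bro, 2000; Lovitz and Petrov, 2023). Those results concern a tensor known on a product set, whereas ours is known only on the hyperplanes $\sum t_j\in2\pi\mathbb Z$.

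## 4 Identification and estimation in linear structural equation models

### 4.1 Identification

We now allow a continuous shared confounder and an exposure of any type. All variables are centred, and $\mathrm{var}(X)=1$. Consider

$$Y=AU+\beta X+\epsilon, \tag{4}$$

where $U\in\mathbb R^r$ with $r$ known, $\mathrm{cov}(U)=I_r$, $\mathrm{cov}(U,\epsilon)=0$, and $D=\mathrm{cov}(\epsilon)$ is diagonal. Zhou et al. (2024) also require $\mathrm{cov}(X,\epsilon)=0$. We leave this covariance unrestricted.

Let $c=\mathrm{cov}(AU+\epsilon,X)$ be the confounding bias. The regression of $Y$ on $X$ has coefficient $b=\beta+c$ and residual covariance

$$\Sigma=D+L,\qquad L=AA^{\mathrm T}-cc^{\mathrm T}.$$

The bias thus appears as one extra factor with a negative sign.

**Theorem 5.** *Let $p\ge2r+3$ in model (4), and fix $S_0=\{j:\beta_j=0\}$. The following hold for Lebesgue almost all values of $A$, $c$ and the nonzero entries of $\beta$.*

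*(i) Suppose that $\|\beta\|_0<p-r$. The off-diagonal entries of $\Sigma$ determine $L$. A set $S$ of $r+1$ outcomes lies in $S_0$ if and only if $b_S^{\mathrm T}L_{SS}^{-1}b_S=-1$, and then*

$$\beta=b-L_{\cdot S}L_{SS}^{-1}b_S. \tag{5}$$

*Every model (4) with the same covariance matrix of $(X,Y)$ and fewer than $p-r$ nonzero effects has the same $\beta$.*

*(ii) If $\|\beta\|_0=p-r$ and $(X,Y)$ is Gaussian, then $\beta$ is not identifiable, even when it is known to vanish on $S_0$.*

The inequalities $p\ge2r+3$ and $\|\beta\|_0<p-r$ are exactly those required in Theorem 2 of Zhou et al. (2024). Their model has $c$ in the column space of $A$, so it lies in our exceptional set, in line with Remark 1.

### 4.2 Estimation

Suppose that we have $n$ independent observations with finite fourth moments, and that the parameters are generic as in Theorem 5(i). Estimate $b$ and $\Sigma$ by sample moments, and fill in the diagonal of $\hat L$ by formula (S4) below. Let $\hat S$ minimize $|\hat b_S^{\mathrm T}\hat L_{SS}^{-1}\hat b_S+1|$ over sets of size $r+1$, and substitute into (5).

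By Theorem 5, $\hat S\subseteq S_0$ with probability tending to one. For each of the finitely many such sets, (5) is a smooth function of the moments near their true value. Hence $\hat\beta-\beta=O_p(n^{-1/2})$.

## 5 Discussion

Dependence among outcomes that a shared confounder cannot explain is usually taken as a reason to abandon a parallel-outcome analysis. Our results show that, when this dependence comes from selection into exposure, it can identify the effects. The substantive assumption then concerns how the outcomes would be related if nobody were exposed. It can be examined in a population where the exposure is unavailable.

The results have limits. Section 3 needs a binary exposure, continuous outcome scales and a common copula. Condition 1 cannot be confirmed from a finite sample, and it fails if all confounders have finitely many levels. We have not developed estimators for Section 3, and we report no numerical study. Remark 1 suggests that estimation will be hard when outcome-specific confounding is weak.

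## Supplementary material

### S1 Preliminary lemmas

**Lemma S1.** *Let $h$ be an increasing bijection of an open interval $I$ with no fixed point.*

*(a) There is a homeomorphism $\psi:I\to\mathbb R$, called an Abel function, with $\psi\circ h=\psi+1$.*

*(b) If a coordinatewise increasing bijection of a box has $h$ as one coordinate, then its only invariant finite signed measure is zero.*

*Proof.* Fix $y_0\in I$. The intervals between consecutive iterates $h^n(y_0)$, $n\in\mathbb Z$, tile $I$, since a limit of the orbit inside $I$ would be a fixed point. Define $\psi$ affinely on one tile, with $\psi(y_0)=0$ and $\psi\{h(y_0)\}=1$, and extend it by the equation.

For (b), the total variation of an invariant measure is invariant. It gives equal mass to the infinitely many slabs $\{n\le\psi<n+1\}$, so it vanishes. ∎

Each component of the open set $\{y:H_j(y)\ne y\}$ is mapped onto itself by $H_j$. We call it a *moving interval*. A moving interval $I$ is *regular* if $\int_Ie^{\theta\psi}\,d(\lambda_j+\tilde\lambda_j)<\infty$ for some $\theta\ne0$. Here $\psi$ is an Abel function of $H_j$ on $I$, and the subscript $j$ on a measure denotes its $j$th marginal.

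**Lemma S2.** *Let a finite measure have a real analytic density $g$ on $\mathbb R^p$. If coordinate $j$ has finite rank on some box, then $g$ and its Fourier transform have finite rank on all of $\mathbb R^p$, as kernels between the $j$th variable and the rest.*

*Proof.* Let the rank be $R$. Shrinking the cells of a table to points shows that all minors of $g(y_j,y_{-j})$ of order $R+1$ vanish on the box. By analyticity they vanish everywhere. Each such minor of the Fourier transform is an integral of minors of $g$ against exponentials, so it vanishes too. ∎

### S2 Proof of Lemma 1

If $w=0$, then $m=0$ by Lemma S1(b). Assume that $w\ne0$. Let $\phi_{uj}$ be the characteristic function of $\pi_{uj}$, and let $\phi_j=(\phi_{1j},\ldots,\phi_{Nj})$. Taking Fourier transforms gives

$$\sum_uw_u\prod_j\phi_{uj}(t_j)=0\qquad\text{whenever }\sum_jt_j\in2\pi\mathbb Z. \tag{S1}$$

For fixed $j$, all the $\phi_{uj}$ extend holomorphically to a strip on one side of the real axis, continuously up to the axis. The Schwarz reflection principle gives the following uniqueness property.

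(U) *For fixed $j$, a finite linear combination of functions $e^{ict}\phi_{uj}(t)$, $c\in\mathbb R$, that vanishes on an open interval vanishes on $\mathbb R$.*

In particular, each $\phi_{uj}$ is nonzero on a dense open set.

*Step 1: a dimension count.* In this proof $\circ$ denotes the entrywise product. For $1\le a\le p$ and $\sigma\in\mathbb R$, define the subspace

$$V_a(\sigma)=\mathrm{span}\{\phi_1(t_1)\circ\cdots\circ\phi_a(t_a):t_1+\cdots+t_a\in\sigma+2\pi\mathbb Z\}\subseteq\mathbb C^N.$$

For all $\sigma$ and $\tau$,

$$\phi_{a+1}(\tau)\circ V_a(\sigma-\tau)\subseteq V_{a+1}(\sigma). \tag{S2}$$

Let $d_a=\max_\sigma\dim V_a(\sigma)$, and let $O_a$ be the set where the maximum is attained. This set is $2\pi$-periodic. It is also open, because independent generators remain independent when their arguments $t_1$ are perturbed.

Taking $\tau=0$ in (S2) gives $1\le d_1\le\cdots\le d_{p-1}$. By (S1), $\dim V_p(0)\le N-1$. Choose $\tau$ such that $-\tau\in O_{p-1}$ and $\phi_p(\tau)$ has no zero entry. Then (S2) gives $d_{p-1}\le N-1$.

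Since $p-1\ge N$, we have $d_a=d_{a+1}$ for some $a\le p-2$. Put $j=a+1$. For $\sigma\in O_a$, the inclusion $V_a(\sigma)\subseteq V_j(\sigma)$ is then an equality. Hence

$$\phi_j(\tau)\circ V_a(\sigma-\tau)\subseteq V_a(\sigma)\qquad(\sigma\in O_a,\ \tau\in\mathbb R). \tag{S3}$$

*Step 2: the space splits along integer translates.* On a short open interval $O\subseteq O_a$, row reduction gives a set $K$ of $d_a$ indices and a basis $\{v^b(\sigma):b\in K\}$ of $V_a(\sigma)$. The basis is continuous in $\sigma$, and $v^b_{b'}=1(b=b')$ for $b,b'\in K$. Shrink $O$ so that each entry $v^b_u$ is either identically zero or nowhere zero on $O$. Extend the basis periodically to $O+2\pi\mathbb Z$.

By (S3), the vector $\phi_j(\tau)\circ v^b(\sigma-\tau)$ lies in $V_a(\sigma)$. Its entries in $K$ show that it equals $\phi_{bj}(\tau)v^b(\sigma)$. Thus

$$\phi_{uj}(\tau)\,v_u^b(\sigma-\tau)=\phi_{bj}(\tau)\,v^b_u(\sigma)\qquad(\sigma\in O,\ \sigma-\tau\in O+2\pi\mathbb Z).$$

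Suppose that $v^b_u\neq0$. For small $\tau$,

$$\rho(\tau):=\frac{\phi_{uj}(\tau)}{\phi_{bj}(\tau)}=\frac{v^b_u(\sigma)}{v^b_u(\sigma-\tau)}.$$

Hence $\rho(\tau+\tau')=\rho(\tau)\rho(\tau')$ near zero. Since $\rho$ is continuous and $\rho(-\tau)=\overline{\rho(\tau)}$, we get $\rho(\tau)=e^{ic\tau}$ near zero for a real $c$. By (U), $\phi_{uj}(\tau)=e^{ic\tau}\phi_{bj}(\tau)$ on $\mathbb R$.

Now choose a small $\tau$ with $\phi_{bj}(\tau+2\pi)\ne0$. The relations at $\tau$ and at $\tau+2\pi$ give $e^{ic(\tau+2\pi)}=e^{ic\tau}$. So $c$ is an integer.

Call $u$ and $u'$ equivalent if $\pi_{uj}$ is an integer translate of $\pi_{u'j}$. We have shown that each $v^b(\sigma)$ is supported on one equivalence class. For $\sigma\in O$, the space $V_a(\sigma)$ is therefore stable under the coordinate projection onto any class.

*Step 3: leaving the hyperplanes.* Fix a class $C$. For $u\in C$, write $\phi_{uj}(\tau)=e^{in_u\tau}\chi(\tau)$, where $n_u\in\mathbb Z$ and $\chi$ is the $j$th characteristic function of one member of $C$.

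Suppose that $t_1+\cdots+t_a\in O$ and $\sum_lt_l=0$. The projection of $\phi_1(t_1)\circ\cdots\circ\phi_a(t_a)$ onto $C$ lies in $V_a(t_1+\cdots+t_a)$. By (S2), multiplying it by the remaining $\phi_l(t_l)$ gives a vector in $V_p(0)$. By (S1),

$$\sum_{u\in C}w_u\prod_l\phi_{ul}(t_l)=0.$$

Substitute $t_j=-\sum_{l\ne j}t_l$, and divide by $\chi(t_j)$ where it is nonzero. This gives

$$\sum_{u\in C}w_u\prod_{l\ne j}e^{-in_ut_l}\phi_{ul}(t_l)=0$$

on a nonempty open subset of $\mathbb R^{p-1}$. Applying (U) to one variable at a time extends the identity to all of $\mathbb R^{p-1}$.

Multiply it by $\chi(t_j)=e^{-in_ut_j}\phi_{uj}(t_j)$, with $t_j$ now free, and sum over the classes. The result is $\sum_uw_uT^{-n_u}\pi_u=0$. Therefore

$$(T-1)m=\sum_uw_u(1-T^{-n_u})\pi_u.$$

Each $1-T^{-n_u}$ is $T-1$ times a Laurent polynomial in $T$. By Lemma S1(b), $T-1$ is injective on finite signed measures, so it can be cancelled. ∎

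### S3 Proof of Theorem 1

**Lemma S3.** *Suppose that (2) holds, and let $B=\prod_jI_j$ be a box. Let $J\neq\emptyset$. Suppose that $I_j$ is a moving interval for $j\in J$, and that $H_j$ is the identity on $I_j$ for $j\notin J$.*

*(a) Every coordinate $j\notin J$ has finite rank on $B$ under $\mu$.*

*(b) If $|J|\ge2k+1$ and the intervals $I_j$, $j\in J$, are regular, then the restriction $\mu_B$ is a finite linear combination of product measures.*

*Proof.* The box is invariant under $H$. Restricting (2) to it gives

$$(H-1)\mu_B=\sum_{u=1}^Nw_u\,\pi_u'\otimes\pi_u'',\qquad N\le2k,$$

where $\pi_u'$ and $\pi_u''$ are product probability measures on the coordinates in $J$ and $J^c$.

Choose a basis $\rho_1,\ldots,\rho_R$ of $\mathrm{span}\{\pi_u''\}$ from among the $\pi''_u$. Choose bounded measurable functions $v_l$ with $\int v_l\,d\rho_{l'}=1(l=l')$. Let $m_l$ be the measure on the coordinates in $J$ obtained by integrating $v_l(y_{J^c})$ against $\mu_B$. If $J^c$ is empty, simply take $m_1=\mu_B$. Then

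$$(H_J-1)m_l=\sum_uw_u\Big(\int v_l\,d\pi_u''\Big)\pi_u'.$$

It follows that $\mu_B-\sum_lm_l\otimes\rho_l$ is invariant under $H$, so it is zero by Lemma S1(b). This proves (a).

For (b), the Abel functions turn $H_J$ into $T$ and preserve product measures. Regularity supplies the exponential moments. So Lemma 1 applies to each $m_l$. ∎

We now prove the theorem. Coordinatewise increasing bijections map boxes to boxes and preserve ranks, so Condition 1 holds for $\mu$.

We have $H_j\{\gamma_j(y)\}-\gamma_j(y)=\tilde\gamma_j(y)-\gamma_j(y)$, which is a polynomial for large $y$. There are therefore two possibilities for each $j$.

* The map $H_j$ is the identity on an upper half-line, which we call $I_j$.
* There are $\eta>0$ and $y_0$ such that $|H_j(y)-y|\ge\eta$ for $y\ge y_0$. We then let $I_j$ be the moving interval that contains $[y_0,\infty)$.

Let $J$ be the set of indices of the second kind. For $j\in J$, one of $H_j$ and $H_j^{-1}$ moves every $y\ge y_0$ up by at least $\eta$. So whichever of $\psi_j$ and $-\psi_j$ is increasing is at most a constant plus $\max(y,0)/\eta$ on $I_j$. By the moment assumption in Condition 2, $I_j$ is regular.

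Suppose that $J\ne\emptyset$, and apply Lemma S3 to $\prod_jI_j$. If $|J|\le2k$, at most $2k$ outcomes have infinite rank on this box. If $|J|\ge2k+1$, none has. Both cases contradict Condition 1, so $J=\emptyset$.

Now suppose that some $H_l$ is not the identity. Replace $I_l$ by a moving interval of $H_l$. By Lemma S3(a), only outcome $l$ can have infinite rank on the new box. This again contradicts Condition 1. Hence $\tilde\gamma=\gamma$. ∎

### S4 Proof of Proposition 1

The density of $\mu$ is

$$g(y)=\sum_u\mathrm{pr}(U=u)\,n_u(y)\,\mathrm{expit}(b_u+a^{\mathrm T}y),$$

where the $n_u$ are normal densities and we omit levels of probability zero. Suppose that $a_j\ne0$ and that outcome $j$ has finite rank on some box. By Lemma S2, the meromorphic functions $y_j\mapsto g(y_j,y_{-j})$, $y_{-j}\in\mathbb R^{p-1}$, span a finite-dimensional space. Their poles then lie in one countable set.

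However, the $b_u$ are distinct and $n_1$ has no complex zero. So $g(\cdot,y_{-j})$ has a pole at $(i\pi-b_1-\sum_{l\ne j}a_ly_l)/a_j$. Another entry of $a$ is nonzero, so this point takes uncountably many values, a contradiction. ∎

### S5 Proof of Theorem 2

In each case we construct $(X,Y)$ such that both $Y$ and $Y+X\mathbf 1$ are mixtures of $k$ product distributions. The first model sets $Y(0)=Y(1)=Y$. The second sets $Y(0)=Y+X\mathbf 1$ and $Y(1)=Y(0)-\mathbf 1$. Both have observed outcome $Y$.

*Part (i).* It suffices to treat $p=2k$. For larger $p$, we use the construction for $2k$ outcomes and extend it as described at the end of this part.

For $h\in\mathbb Z$, define a product measure on $\mathbb Z^p$ by

$$P_h(n)=\prod_j\exp[-\{n_j-(h+\tfrac12)/p\}^2].$$

Put $\ell=\sum_jn_j$, $q=e^{-1/p}$ and $a(\ell)=q^{(\ell-1/2)^2}$. Then

$$P_h(n)=a(\ell-h)\exp\Big\{-\sum_j(n_j-\ell/p)^2\Big\},\qquad TP_h=P_{h+p}.$$

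Let $Q=P_0+P_2+\cdots+P_{p-2}$, $Q'=P_1+P_3+\cdots+P_{p-1}$ and $m=\sum_{h\ge0}(-1)^hP_h$. Since $p$ is even, $Tm-m=Q'-Q$ pointwise.

The symmetry $a(\ell)=a(1-\ell)$ gives $\sum_{h\in\mathbb Z}(-1)^ha(\ell-h)=0$. So $m(n)=P_0(n)e_0(\ell)$, where

$$e_0(\ell)=\sum_{h\ge0}(-1)^h\frac{a(\ell-h)}{a(\ell)}=\sum_{h\ge1}(-1)^{h-1}\frac{a(\ell+h)}{a(\ell)}=\sum_{h\ge1}(-1)^{h-1}q^{h(h-1)}q^{2\ell h}.$$

The terms of the first series decrease strictly in size when $\ell\le0$. When $\ell\ge1$, the terms of the second decrease strictly in size and start below one. Hence $0<e_0<1$, and $0<m<Q$.

Draw $\zeta$ from $Q$, normalized, and let $\mathrm{pr}(X=1\mid\zeta)=m(\zeta)/Q(\zeta)$. Then $\zeta+X\mathbf 1$ has distribution proportional to $Q-m+Tm=Q'$. Let $Y=\zeta+\xi$, where $\xi\sim N(0,I_p)$ is independent of $(\zeta,X)$. Both $Y$ and $Y+X\mathbf 1$ are mixtures of $k$ product distributions with all exponential moments.

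Suppose that an outcome has finite rank on some box. By Lemma S2, after dividing out the Gaussian characteristic function, the Fourier series of $m$ has finite rank in that coordinate. So does its array of coefficients. Since $P_0$ is a positive product, there is then a nonzero polynomial $C(x)=\sum_dc_dx^d$ such that $\sum_dc_de_0(\ell+d)=0$ for all $\ell\in\mathbb Z$. The entire function

$$x\mapsto\sum_{h\ge1}(-1)^{h-1}q^{h(h-1)}C(q^{2h})x^h$$

thus vanishes at the points $q^{2\ell}$, which accumulate at zero. Hence $C(q^{2h})=0$ for all $h\geq1$, which is impossible. So all $2k$ outcomes have infinite rank on every box.

For $p>2k$, append standard normal outcomes that are independent of everything else and unaffected by exposure in both models. This narrows the statement of part (i) for $p>2k$: the shift $-\mathbf 1$ applies to the first $2k$ outcomes only. The two models still have different effects, so $2k$ outcomes of infinite rank do not suffice for any $p\ge2k$.

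*Part (ii).* Let $f$ be the density proportional to $(z-\sin z)/z^3$. It is comparable to $(1+z^2)^{-1}$, it has a bounded logarithmic derivative, and its Fourier transform is supported on $[-1,1]$. Put $F(z)=\prod_j\varepsilon f(\varepsilon z_j)$, where $0<\varepsilon<\pi/p$.

Let $\kappa$ be a real Schwartz function whose Fourier transform equals $M(t)=(1+e^{it/2})^{-1}$ on $[-\pi,\pi]$. Define

$$g(z)=\int\kappa(v)F(z-v\mathbf 1)\,dv.$$

The ratio $F(z-v\mathbf 1)/F(z)$ is at most a constant times $(1+v^2)^p$. For each $v$, it tends to one uniformly in $z$ as $\varepsilon\to0$. So $g/F\to M(0)=1/2$ uniformly, and $0<g<F$ for small $\varepsilon$.

Draw $Y$ from $F$, and let $\mathrm{pr}(X=1\mid Y)=g(Y)/F(Y)$. With $\sigma=\sum_jt_j$, we have $\hat g(t)=M(\sigma)\hat F(t)$. The characteristic function of $Y+X\mathbf 1$ is therefore

$$\{1+(e^{i\sigma}-1)M(\sigma)\}\hat F(t)=e^{i\sigma/2}\hat F(t),$$

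which is a product.

The density $g$ is real analytic because $\hat g$ has compact support. Distinct small translates of $M$ have distinct poles, so they are linearly independent on any interval near zero. Thus $\hat g$ has infinite rank in each coordinate, and Lemma S2 gives Condition 1. ∎

### S6 Proof of Theorem 3

Each $H_j$ is an increasing $C^1$ diffeomorphism of $[0,1]$, and the marginals of $\lambda$ and $\tilde\lambda$ have bounded densities. The density $g$ of $\mu$ is continuous. By a change of variables it inherits Condition 3.

Suppose that $H_j'(0)\ne1$. Then $H_j$ has a moving interval $(0,a_j)$, and one of $H_j$ and $H_j^{-1}$ contracts geometrically near zero. So whichever of $\psi_j$ and $-\psi_j$ is decreasing is at most $C\{1+\log(1/y)\}$, and the interval is regular. If this happened for $2k+1$ indices, Lemma S3(b) applied to their joint marginal would contradict Condition 3(i). Hence $H_j'(0)=1$ on some set $S$ of $s$ indices.

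Fix $l\notin S$. For $A\subseteq S$, let $m_A$ be the measure with density $g_{A\cup\{l\}}(0_A,\cdot)$. Evaluate (2) on the sets $\{y_A\in[0,\varepsilon]^A,\ y_l\in E\}$, and divide by $\varepsilon^{|A|}$.

Since $H_j'(0)=1$ for $j\in A$, the left-hand side tends to $(H_lm_A-m_A)(E)$ as $\varepsilon\to0$. As a measure in $E$, the right-hand side stays in the span of the $l$th marginals of the latent classes of the two models. This span has dimension at most $2k$ and is closed under setwise limits. So it contains $(H_l-1)m_A$ for every $A$.

On a moving interval, $H_l-1$ is injective by Lemma S1(b). The $m_A$ would then span at most $2k$ dimensions there, contrary to Condition 3(ii). Hence $H_l$ is the identity for every $l\notin S$. There are at least $2k\ge s$ such indices. Repeating the argument with $s$ of them in place of $S$ shows that $H$ is the identity.

For the last claim, note that the map from $e$ to the unnormalized density of the exposed outcomes is a linear automorphism of $C([0,1]^p)$. It suffices to check Condition 3 on boxes and intervals with rational endpoints. The condition therefore fails only on a countable union of sets, on each of which all minors of a fixed order vanish. Each minor is a continuous polynomial on $C([0,1]^p)$. So each set is nowhere dense, provided that one of its minors is not identically zero.

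For (i), the function $\exp(y_jy_l)$, with $j$ and $l$ distinct members of the given set of outcomes, provides nonzero minors of every order. For (ii), take continuous $\alpha_0$ and $\alpha_1$ with $\alpha_0(0)=\int\alpha_1=1$ and $\alpha_1(0)=\int\alpha_0=0$. With distinct monomials $b_A$, use the function

$$\sum_{A\subseteq S}b_A(y_l)\prod_{j\in A}\alpha_0(y_j)\prod_{j\in S\setminus A}\alpha_1(y_j).$$

The $2^s>2k$ functions in Condition 3(ii) are then the $b_A$, which are linearly independent on every interval. ∎

### S7 Proof of Theorem 4

Let $e$ be strictly monotone in its first three arguments.

*Step 1: a fixed point is an instrument.* Suppose that $H_j(a)=a$ for some $j\le3$ and some $a$. Put $E=(-\infty,a]$ and $\alpha=\lambda_j(E)\in(0,1)$. By (2), $\tilde\lambda_j(E)=\alpha$. For $l\ne j$, equation (2) then gives

$$(H_l-1)\,\mu(y_j\in E,\ y_l\in\cdot)=\alpha(\tilde\lambda_l-\lambda_l)=\alpha(H_l-1)\mu_l.$$

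So $\mu(y_j\in E,\ y_l\in\cdot)-\alpha\mu_l$ is invariant under $H_l$, and it vanishes on every moving interval. Its density with respect to $\lambda_l$ is

$$\mathrm{cov}\big[1\{Y^{(j)}(0)\le a\},\,e\{Y(0)\}\mid Y^{(l)}(0)=y\big].$$

This is never zero, by independence and strict monotonicity. Since $\lambda_l$ has full support, $H_l$ is the identity. Applying the same argument to another of the first three indices shows that $H_j$ is the identity too.

It remains to rule out the case in which $H_1$, $H_2$ and $H_3$ have no fixed points.

*Step 2: low frequencies.* In that case put $Z_j=\psi_j\{Y^{(j)}(0)\}$ for $j\le3$. The $Z_j$ are independent, and by (2) so are the $Z_j+X$. Let $\phi_j$ and $\chi_j$ be the characteristic functions of $Z_j$ and $Z_j+X$.

By (3), the ratios $\rho_j=\chi_j/\phi_j$ satisfy $\rho_1(t)\rho_2(t')\rho_3(-t-t')=1$ near zero. Setting $t=0$ and $t'=0$ in turn shows that $\rho_1=\rho_2$ and that this function is multiplicative. Hence $\chi_j(t)=e^{ict}\phi_j(t)$ on some interval $(-\delta,\delta)$, with one real $c$ for all $j\le3$. Also

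$$\chi_j(t)-\phi_j(t)=(e^{it}-1)E(Xe^{itZ_j}).$$

Dividing by $it$ and letting $t\to0$ gives $c=\mathrm{pr}(X=1)\in(0,1)$.

*Step 3: monotone selection forces light tails.* Fix $j\le3$ and write $Z=Z_j$. The function $q(z)=E(X\mid Z=z)-c$ is strictly monotone and has mean zero. After adding a constant to $\psi_j$, we may assume that $zq(z)$ has constant sign and that $|q(z)|\ge\eta>0$ for $|z|\ge1$.

The function $\Delta(z)=\mathrm{pr}(Z+X>z)-\mathrm{pr}(Z+c>z)$ is integrable. By Step 2, its Fourier transform vanishes on $(-\delta,\delta)$. For $a>0$ let

$$\omega(z)=\int_0^z\Big(\frac{\sin ay}{ay}\Big)^2dy.$$

This function is bounded, odd, increasing and 1-Lipschitz, and its spectrum lies in $[-2a,2a]$. If $n$ is odd and $2an<\delta$, the spectrum of $\omega^n$ lies inside $(-\delta,\delta)$. Therefore

$$0=\int\omega(z)^n\Delta(z)\,dz=E\int_{Z+c}^{Z+X}\omega(z)^n\,dz.$$

For $0\le v\le1$ we have $|\omega(Z+v)^n-\omega(Z)^n|\le n\{|\omega(Z)|+1\}^{n-1}$. Writing $M=\{E|\omega(Z)|^n\}^{1/n}$, we obtain

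$$\eta(M^n-1)\le\big|E\{q(Z)\omega(Z)^n\}\big|\le n(M+1)^{n-1}.$$

If $M\ge n$, then $(M+1)^{n-1}\le3M^{n-1}$, and so $M\le1+3n/\eta$. In all cases $M\le Cn$, with $C$ independent of $a$ and $n$. Letting $a\to0$, Fatou's lemma gives $E|Z|^n\le(Cn)^n$ for all odd $n$. Hence $Ee^{\theta|Z|}<\infty$ for some $\theta>0$.

*Step 4: the frequency $2\pi$.* By Step 3, $\phi_j$ and $\chi_j$ are real analytic. So $\chi_j(t)=e^{ict}\phi_j(t)$ on $\mathbb R$. Choose a small $t$ with $\phi_1(2\pi-t)\phi_2(t)\ne0$. Equation (3) at $(2\pi-t,t,0)$ gives $e^{2\pi ic}=1$, which contradicts $0<c<1$. This proves identification.

*Two outcomes do not suffice.* Take the example in §S5(i) with $p=2$. Its alternating series give

$$e^{-\ell}(1-e^{-2})<e_0(\ell)<e^{-\ell}\quad(\ell\ge1),\qquad e_0(1-\ell)=1-e_0(\ell).$$

So $e_0$ is strictly decreasing on $\mathbb Z$. Given $Y=y$, the variables $\zeta_1$ and $\zeta_2$ are independent, and $\zeta_j$ is strictly stochastically increasing in $y_j$. Hence $e(y)=E\{e_0(\zeta_1+\zeta_2)\mid Y=y\}$ is strictly decreasing in both arguments, yet the effects are not identifiable. ∎

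### S8 Proof of Theorem 5

Write $G=(A,c)$ and $\Omega=\mathrm{diag}(I_r,-1)$, so that $L=G\Omega G^{\mathrm T}$. Let $v$ be the last unit vector in $\mathbb R^{r+1}$. For almost all parameter values, all minors of $G$ of order $r+1$ and all minors of $A$ of order $r$ are nonzero.

*Part (i).* We first follow Anderson and Rubin (1956). Given $j$, choose disjoint sets $S$ and $S'$ of size $r+1$ that do not contain $j$. The block $\Sigma_{SS'}=G_S\Omega G_{S'}^{\mathrm T}$ is invertible. So any matrix of rank at most $r+1$ that agrees with $\Sigma$ off the diagonal has $j$th diagonal entry

$$L_{jj}=\Sigma_{jS'}\Sigma_{SS'}^{-1}\Sigma_{Sj}. \tag{S4}$$

Every competing model therefore has $\tilde G\Omega\tilde G^{\mathrm T}=L$. For $|S|=r+1$, the block $L_{SS}$ is invertible, and hence so is $\tilde G_S$.

Suppose that $\tilde\beta_S=0$ in some model, true or competing. Then $b_S=\tilde G_Sv$, and

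$$b_S^{\mathrm T}L_{SS}^{-1}b_S=v^{\mathrm T}\Omega v=-1,\qquad L_{\cdot S}L_{SS}^{-1}b_S=\tilde Gv=\tilde c.$$

So $S$ satisfies the stated equation, and $\tilde\beta$ is given by (5).

Conversely, let $S\not\subseteq S_0$, and put $x=G_S^{-1}\beta_S$. Then $b_S=G_S(v+x)$, and

$$b_S^{\mathrm T}L_{SS}^{-1}b_S+1=x^{\mathrm T}\Omega x-2x_{r+1}.$$

This is a polynomial in the free entries of $\beta_S$. Its linear part is nonzero, because the last row of $G_S^{-1}$ consists of signed minors of $A$ divided by $\det G_S$. So it vanishes only on a null set.

There are finitely many sets $S$. For almost all parameter values, any $r+1$ zeros of $\tilde\beta$ therefore lie in $S_0$. Formula (5) then gives $\tilde\beta=\beta$.

*Part (ii).* Now $|S_0|=r$. Let $x\in\mathbb R^{r+1}$ have first $r$ entries $-A_{S_0}^{-1}c_{S_0}$ and last entry one, so that $G_{S_0}x=0$. Generically $x^{\mathrm T}\Omega x\ne0$. Put $y=v+2x/(x^{\mathrm T}\Omega x)$, which satisfies $y^{\mathrm T}\Omega y=-1$.

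The vector $\tilde\beta=b-Gy$ vanishes on $S_0$ and differs from $\beta$. Moreover,

$$\mathrm{cov}(Y-\tilde\beta X)=D+G(\Omega+yy^{\mathrm T})G^{\mathrm T}.$$

The matrix $\Omega+yy^{\mathrm T}$ has at least $r$ positive eigenvalues and annihilates $\Omega y$. So it is positive semidefinite of rank $r$. The Gaussian vector $Y-\tilde\beta X$ can therefore be written as $\tilde A\tilde U+\tilde\epsilon$, as model (4) requires. ∎

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5, 111–150.

Berkson, J. (1946). Limitations of the application of fourfold table analysis to hospital data. *Biometrics Bull.* 2, 47–53.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73, 245–261.

Dai, H. et al. (2025). Latent variable causal discovery under selection bias. arXiv:2512.11219.

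Deaner, B. (2022). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83, 1199–1210.

Gabaix, X. and Koijen, R. S. J. (2024). Granular instrumental variables. *J. Polit. Econ.* 132, 2274–2303.

Kang, S. et al. (2023). Partial identification and unmeasured confounding with multiple treatments and multiple outcomes. arXiv:2311.12252.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 69–76.

Kuczma, M. (1968). *Functional Equations in a Single Variable*. Warsaw: PWN.

Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 11, e27.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

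Qian, E. (2023). Heterogeneity-robust granular instruments. arXiv:2304.01273, revised 2026.

Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Sidiropoulos, N. D. and Bro, R. (2000). On the uniqueness of multilinear decomposition of N-way arrays. *J. Chemometrics* 14, 229–239.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83, 1185–1197.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* 45, 1863–1894.

Wang, Y. and Blei, D. M. (2019). The blessings of multiple causes. *J. Am. Statist. Assoc.* 114, 1574–1596.

Zheng, J., Wu, J., D'Amour, A. and Franks, A. (2022). Sensitivity to unobserved confounding in studies with factor-structured outcomes. arXiv:2208.06552.

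Zhou, Y., Tang, D., Kong, D. and Wang, L. (2024). The promises of parallel outcomes. *Biometrika* 111; arXiv:2012.05849.
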